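\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bp}{b_{\rm part}}
\newcommand{\bmf}{b_{\rm mf}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\KL}{KL}

\title{Critical control bounds for the turnpike property of particle and mean-field systems with symmetric linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the Lipschitz bound on a common feedback control must be for interacting particles to have the turnpike property at the origin, when the cost is comparable to a quadratic one. For a linear interaction with a symmetric matrix we find two explicit critical bounds. The first decides the exponential turnpike property for each fixed number $N\geq2$ of particles, and the second decides it for the mean-field problem. They can differ. Between them, every particle system has the property, while the optimal cost of every initial density grows exponentially with the horizon. For data spread over a Lipschitz graph in the leading spectral subspace, we compute the growth rate in terms of the dimension of the graph. For nonlinear interactions with symmetric linearization, the same two bounds govern the local turnpike property for particles and the local boundedness of the mean-field cost, apart from the cases of equality.
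\end{abstract}

\noindent\textbf{Keywords:} Turnpike property, mean-field limit, Lipschitz constraint, stabilization

\noindent\textbf{AMS subject classification:} 49N80, 93C20, 93D15, 35Q89

\section{Introduction}

An optimal control problem has the exponential turnpike property if its solutions on a long horizon approach a static optimum exponentially fast, with constants that do not depend on the horizon, see e.g.\ \cite{TZ}. For large systems of interacting particles one also wants these constants to be independent of the particle number $N$, so that the estimate passes to the mean-field equation.

In the framework of Fornasier and Solombrino \cite{FS}, all particles are driven by one vector field whose Lipschitz constant is at most a given number $b$. Gugat, Herty and Segala \cite{GHS} proved an integral turnpike property for particle systems and their mean-field limit. Herty and Zhou \cite{HZ} obtained exponential estimates that are uniform in $N$. Their proof compares the optimal control with a feedback that cancels the interaction. This feedback is admissible only if $b$ is large, a requirement that is left implicit in \cite{HZ}. More recent turnpike theorems cover nonlinear deterministic mean-field problems \cite{BCST} and linear-quadratic problems with common noise \cite{BJ}, and they impose no Lipschitz bound on the control. On a fixed horizon, Bonnet and Rossi \cite{BR} showed that the Lipschitz constants of unconstrained optimal controls can blow up as $N\to\infty$.

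Here we ask which values of $b$ give the turnpike property, and whether the answer is the same for particles and for densities. We are not aware of earlier work on this question. Let $A$ be the derivative of the interaction function at the origin, and suppose that it is symmetric. Compared with \cite{GHS,HZ}, the contributions are the following.
(1) For a linear interaction, the system with $N\ge2$ particles has the exponential turnpike property if and only if $b>\bp$, and the mean-field problem has it if and only if $b>\bmf$. The state is estimated pointwise in time and the control in integrated form. Both numbers are explicit, and $\bp$ does not depend on $N$.
(2) The two numbers can differ when $A$ is anisotropic. If no gap between consecutive eigenvalues exceeds twice the smallest eigenvalue, then $\bp$ is the \emph{smallest} eigenvalue and $\bmf$ is the \emph{mean} of the eigenvalues. For a linear interaction and $\bp<b<\bmf$, the turnpike constants grow polynomially in $N$ and the property is lost in the limit.
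(3) For a linear interaction and data on a $j$-dimensional Lipschitz graph in the leading spectral subspace, we compute the exact growth rate of the optimal cost. It involves an average of $j$ eigenvalues.
(4) For nonlinear interactions we prove local versions of (1), in which the mean-field statement concerns the boundedness of the cost.

The upper estimates rest on two controls. The first exchanges the eigendirections of $A$ periodically, so that the particles feel an average of the eigenvalues. This mechanism is known for linear systems. Crauel, Damm and Ilchmann \cite{CDI} stabilize matrices with negative trace by rotations of large gain. Bochi and Morris \cite{BM} show that arbitrarily small perturbations reduce the lower spectral radius to the normalized volume growth at the first index of domination. We need a version with a prescribed gain. The second control is nonlinear. It moves $N$ particles into the slowly expanding directions in a time of order $\log N$, which cannot be done with a density.

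The lower estimates have to hold for all Lipschitz controls. They have the form of the dimension bound of Douady and Oesterl\'e \cite{DO}, but our controls need not be close to affine maps at any given scale, so we do not linearize. We use instead a free energy built from the indefinite quadratic form of the cone condition for inertial manifolds (see \cite{Mik} for the sharp gap condition). When $A$ is a multiple of the identity, the resulting inequality is the order $\infty$ case of the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}.

Section \ref{S2} introduces the problem and the critical bounds. Section \ref{S3} constructs the controls and derives cheap control inequalities. Section \ref{S4} combines these with the lower estimates, and the free energy argument is given in Appendix \ref{SA}. The main results are Theorems \ref{thm-part}--\ref{thm-mf} for linear interactions and Theorem \ref{thm-nl} for nonlinear ones.

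\section{Preliminaries}\label{S2}

All initial data are compactly supported probability measures on $\R^d$. We study the problem $\mathcal{Q}(0,T,\mu_0)$ of \cite{HZ}, with the static state at the origin:
\begin{gather}
\V(0,T,\mu_0)=\min_{u\in\mathcal F}\int_0^T\!\!\int \big[L(x)+\Psi(u(t,x))\big]\,d\mu(t,x)\,dt,\label{cost}\\
\partial_t\mu+\nabla_x\cdot\big((P*\mu+u)\mu\big)=0,\qquad \mu(0)=\mu_0.\label{meq}
\end{gather}

\begin{definition}
Fix $b>0$. The class $\mathcal F$ consists of the Carath\'eodory vector fields $u$ with $|u(t,0)|+\|u(t,\cdot)\|_{Lip}\le b$ for almost every $t$.
\end{definition}

The following assumption is in force throughout.

\begin{assumption}\label{ass}
\begin{itemize}
\item[(i)] $L\geq0$ is continuous, $\Psi\geq0$ is convex, and there are $C_D,C_U>0$ with
$$C_D(|x|^2+|u|^2)\le L(x)+\Psi(u)\le C_U(|x|^2+|u|^2),\qquad x,u\in\R^d.$$
\item[(ii)] $P:\R^d\to\R^d$ is Lipschitz with constant $C_P>0$, and $P(0)=0$.
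\item[(iii)] $P$ is of class $C^1$ near the origin, and $A=DP(0)$ is symmetric.
\end{itemize}
\end{assumption}

Condition (iii) holds whenever $P$ is the gradient of a $C^2$ potential. We write $R(x)=P(x)-Ax$ and call the interaction \emph{linear} if $R=0$.

An \emph{$N$-particle datum} is a measure $\mu_0=\frac1N\sum_i\delta_{x_i(0)}$. For such data, \eqref{meq} is the particle system
$$\frac{dx_i}{dt}=\frac1N\sum_{l=1}^NP(x_i-x_l)+u(t,x_i),\qquad i=1,\dots,N,$$
and \eqref{cost} is the problem $\mathcal Q_N$ of \cite{HZ}.

We recall some standard facts, see \cite{FS} and \cite[Theorem 2.1, Lemmas 2.2 and 3.1]{HZ}. For $u\in\mathcal F$, equation \eqref{meq} has a unique solution $\mu(t)=X_t\sharp\mu_0$, where $X_t$ is the flow of $P*\mu+u$. Optimal controls exist, and their restrictions to $[t,T]$ are optimal for $\mathcal Q(t,T,\mu(t))$. Two solutions with the same control satisfy
\begin{equation}\label{stab}
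\mathcal W_2(\mu(t),\nu(t))\le e^{(2C_P+b)t}\,\mathcal W_2(\mu_0,\nu_0).
\end{equation}
The maps $X_t$ and $X_t^{-1}$ are Lipschitz with constant $e^{(C_P+b)t}$. The second moment $M(\mu)=\int|x|^2d\mu$ satisfies
\begin{equation}\label{energy}
\frac{d}{dt}M(\mu(t))=2\int x\cdot(P*\mu+u)\,d\mu\le C_*\int(|x|^2+|u|^2)\,d\mu,\qquad C_*=1+4C_P.
\end{equation}

\begin{definition}
A class of initial data has the exponential turnpike property if there are $C_2,\alpha>0$ such that, for every $\mu_0$ in the class, every $T>0$ and every optimal pair $(\mu,u)$,
\begin{equation}\label{ETP}
M(\mu(t))+\int_t^T\!\!\int|u|^2d\mu\,ds\le C_2e^{-\alpha t}M(\mu_0),\qquad 0\le t\le T.
\end{equation}
\end{definition}

Note that \eqref{ETP} implies the integral turnpike property $\sup_T\V(0,T,\mu_0)<\infty$.

Next we define the critical bounds. Choose orthonormal coordinates with $A={\rm diag}(a_1,\dots,a_d)$ and $a_1\ge\dots\ge a_d$, and put $a_{d+1}=-\infty$. Let
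$$k=k(b)=\min\{i: a_i-a_{i+1}\ge 2b\}.$$
The \emph{leading subspace} is $E_+={\rm span}(e_1,\dots,e_k)$. We set $E_-=E_+^\perp$ and write $x=x_++x_-$. For $1\le j\le k$ let
$$H_j={\rm span}(e_{k-j+1},\dots,e_k),\qquad \lambda_j=\lambda_j(b)=\frac{a_{k-j+1}+\dots+a_k}{j}.$$
With $g_1=0$ and $g_i=\frac12\max_{l<i}(a_l-a_{l+1})$ for $i\geq2$, define
\begin{equation}\label{crit}
\bp=\min_{1\le i\le d}\max\{g_i,a_i\},\qquad
\bmf=\min_{1\le i\le d}\max\Big\{g_i,\frac{a_1+\dots+a_i}{i}\Big\}.
\end{equation}
The index $k(b)$ is the largest $i$ with $g_i<b$, and both $a_i$ and $(a_1+\dots+a_i)/i$ are nonincreasing in $i$. Therefore
\begin{equation}\label{equiv}
b>\bp\iff b>\lambda_1(b),\qquad\qquad b>\bmf\iff b>\lambda_{k(b)}(b).
\end{equation}
Moreover, $b<\bmf$ implies $b<\lambda_{k(b)}(b)$.

\begin{remark}
We always have $\bp\le\bmf$. If $A=a\,\Id$, both equal $\max\{a,0\}$. If $a_d\ge g_d$, then $\bp=a_d$ and $\bmf=\tr A/d$.
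\end{remark}

\begin{definition}
Let $1\le j\le k$ and $\ell\ge1$. A $j$-graph of slope $\ell$ is a set $\{z+\phi(z):z\in H\}$, where $H\subset E_+$ is a subspace of dimension $j$ and $\phi:H\to E_+\cap H^\perp$ is $\ell$-Lipschitz.
\end{definition}

In particular, $E_+$ is a $k$-graph of slope $1$. We denote by $B_r$ the closed ball of radius $r$ about the origin, and by ${\rm pr}_r$ the nearest point projection onto $B_r$, which is $1$-Lipschitz.

\section{Cheap control property}\label{S3}

In this section we bound the optimal value by the initial second moment, using controls that may be too weak to cancel the interaction. In Lemmas \ref{lem-swap}--\ref{lem-graph}, the objects $k$, $E_\pm$, $H_j$ and $\lambda_j$ are those associated with a number $\beta>0$ in place of $b$. We begin with the exchange of eigendirections.

\begin{lemma}\label{lem-swap}
Let $1\le j\le k$. There are $\tau_0>0$ and piecewise constant matrices $K_0(t)$, $0\le t\le\tau_0$, which preserve $H_j$, vanish on $H_j^\perp$ and satisfy $\sup_t\|K_0(t)\|<\beta$, with the following property. If $\Pi$ is the solution operator of $y'=(A+K_0(t))y$ over $[0,\tau_0]$, then
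\begin{equation}\label{scalar}
(\Pi e^{\tau A})^{2j}=e^{2j\lambda_j(\tau+\tau_0)}\,\Id\quad\text{on }H_j,\qquad\forall\,\tau\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For $j=1$ take $K_0=0$ and $\tau_0=1$. Let $j\ge2$ and fix $0<\omega<\beta-g_k$. For $i=k-j+1,\dots,k-1$ in turn, we apply for a time $\pi/(2\omega)$ the matrix which equals
$$\frac{a_i-a_{i+1}}2\begin{pmatrix}-1&0\\0&1\end{pmatrix}+\omega\begin{pmatrix}0&-1\\1&0\end{pmatrix}$$
on ${\rm span}(e_i,e_{i+1})$ and vanishes on the orthogonal complement. Its norm is at most $g_k+\omega<\beta$. On this plane the resulting solution operator is a multiple of the rotation by $\pi/2$. Thus it exchanges the axes $i$ and $i+1$ and preserves all other axes.

It follows that $\Pi e^{\tau A}$ permutes the $j$ axes of $H_j$ in a single cycle. Its $j$-th power on $H_j$ is therefore $c\,\Id$, where $c$ is the product of its $j$ nonzero entries. Since $\tr K_0=0$, Liouville's formula gives $|c|=e^{j\lambda_j(\tau+\tau_0)}$.
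\end{proof}

\begin{lemma}\label{lem-stab}
Suppose that $R$ is $\eta$-Lipschitz on $\R^d$, where $\eta\ge0$ and $\beta+\eta\le b$. Let $1\le j\le k$ and $\gamma>\max\{\lambda_j,\eta\}-\beta$. Then there are $C,q>0$ with the following property. If the projection of $\supp\mu_0$ to $E_+$ lies in a $j$-graph of slope $\ell$, there is a control $u\in\mathcal F$ on $[0,\infty)$ with $u(t,0)=0$ such that, for all $t\geq 0$,
\begin{equation}\label{decay}
\begin{aligned}
M(\mu(t))^{1/2}&\le C\ell^qe^{\gamma t}M(\mu_0)^{1/2},\\
\diam\supp\mu(t)&\le C\ell^qe^{\gamma t}\diam\supp\mu_0 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: motion up to translations.} Suppose that $\mu(t_0)$ is given and that $v(t,\cdot)$ is $\beta$-Lipschitz for $t\ge t_0$. Let $c(t_0)$ be the mean of $\mu(t_0)$, and let $\nu(t_0)$ be the translate of $\mu(t_0)$ with mean zero. Let $\nu(t)$ be its image under the flow of $y'=Ay+v(t,y)$. The field
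$$W(t,y)=Ay+v(t,y)-(P*\nu)(t,y)=v(t,y)+A\!\int\! z\,d\nu(t,z)-(R*\nu)(t,y)$$
is $(\beta+\eta)$-Lipschitz in $y$. Define
$$c'(t)=-W(t,-c(t)),\qquad u(t,x)=W(t,x-c(t))-W(t,-c(t)).$$
Then $u(t,0)=0$ and $u\in\mathcal F$. The curves $x=y+c$ satisfy $x'=(P*\nu)(t,x-c)+u(t,x)$. Hence the solution $\mu(t)$ of \eqref{meq} is the translate of $\nu(t)$ by $c(t)$.

\emph{Step 2: flattening.} We apply Step 1 with $t_0=0$. The projection of $\supp\nu(0)$ lies in the graph of an $\ell$-Lipschitz map $\phi$ over a subspace $H$. Write $z_H$ for the orthogonal projection of $z\in E_+$ to $H$. Let $w(s,z)$ be the vector field on $E_+$ which equals successively
$$-(z-z_H)\ \text{ for a time }\log\ell,\qquad -\phi(z_H)/\ell\ \text{ for a time }1,\qquad \Omega z\ \text{ for a time }\pi .$$
Here $\Omega$ is skew-symmetric with $\|\Omega\|\le1$ and $e^{\pi\Omega}H=H_j$. The field $w$ is $1$-Lipschitz. Its flow takes the graph of $\phi$ to the graph of $\phi/\ell$, then to $H$, and then to $H_j$, in the total time $s_0=\log\ell+1+\pi$.

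Take $K_0$ from Lemma \ref{lem-swap} for the whole space $H_k=E_+$, extend it periodically, and let $\Phi(t)$ be the fundamental matrix of $A+K_0(t)$ on $E_+$. By \eqref{scalar}, $\Phi(2k\tau_0)$ is a multiple of the identity, so that $\kappa=\sup_{t\ge0}\|\Phi(t)\|\|\Phi(t)^{-1}\|$ is finite. Let $t_1$ be the smallest positive integer multiple of $2k\tau_0$ for which $\varepsilon=s_0/t_1$ satisfies $\sup_t\|K_0(t)\|+\kappa\varepsilon\le\beta$. Then $t_1\le C(1+\log\ell)$, and
$$v(t,y)=K_0(t)y+\varepsilon\,\Phi(t)\,w\big(\varepsilon t,\Phi(t)^{-1}y_+\big),\qquad 0\le t\le t_1,$$
is $\beta$-Lipschitz. The variable $z=\Phi(t)^{-1}y_+$ solves $z'=\varepsilon w(\varepsilon t,z)$, and $\Phi(t_1)$ is a multiple of the identity. Consequently $\supp\nu(t_1)\subset H_j\oplus E_-$.

Since $|u(t,x)|\le b|x|$, inequality \eqref{energy} and the Lipschitz bound for $X_t$ show that the second moment and the diameter grow at most by a factor $e^{Ct_1}$ on $[0,t_1]$. As $e^{(C+|\gamma|)t_1}\le C'\ell^q$, this proves \eqref{decay} on $[0,t_1]$.

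\emph{Step 3: contraction.} We apply Step 1 again, now with $t_0=t_1$. The new centered measure $\nu(t_1)$ is still supported in $H_j\oplus E_-$. Take $K_0$ and $\tau_0$ from Lemma \ref{lem-swap} for $H_j$. Let $v=K(t)y$, where $K$ has period $\tau+\tau_0$ and equals $-\beta\,\Id$ for a time $\tau$ and then $K_0$ for a time $\tau_0$. We choose $\tau$ so large that $\delta=\beta\tau_0/(\tau+\tau_0)$ satisfies
$$\max\{\lambda_j,\eta\}-\beta+2\delta<\gamma .$$
By \eqref{scalar}, the solution operator over $2j$ periods equals $e^{2j(\tau+\tau_0)(\lambda_j-\beta+\delta)}\Id$ on $H_j$. Its norm on $E_-$ is not larger, because $a_{k+1}\le\lambda_j$. Hence
\begin{equation}\label{shape}
|y(t)|\le Ce^{(\lambda_j-\beta+\delta)(t-t_1)}|y(t_1)|\qquad\text{if }y(t_1)\in H_j\oplus E_- .
\end{equation}
This gives the estimate for the diameter.

The measure $\nu(t)$ stays centered, so $c'=K(t)c+(R*\nu)(t,-c)$. It follows that
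$$|c|'\le(\chi(t)+\eta)|c|+\eta M(\nu(t))^{1/2},$$
where $\chi=-\beta$ on the first part of each period and $\chi=\beta$ on the second. The mean value of $\chi$ is $-\beta+2\delta$. Gronwall's inequality and \eqref{shape} yield
$$M(\mu(t))=|c(t)|^2+M(\nu(t))\le Ce^{2\gamma(t-t_1)}M(\mu(t_1)).$$
Together with Step 2 this proves \eqref{decay}.
\end{proof}

Finite sets always fall under the case $j=1$.

\begin{lemma}\label{lem-graph}
Every set of at most $N$ points of $E_+$ lies in a $1$-graph of slope $CN^2$, where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. For $k\ge2$ and $z\ne0$, the unit vectors $e\in E_+$ with $|e\cdot z|<\varepsilon|z|$ form a fraction at most $C\varepsilon$ of the sphere. For $\varepsilon=1/(CN^2)$ there is therefore a unit vector $e$ with $|e\cdot z|\ge\varepsilon|z|$ for all differences $z$ of the points. Piecewise affine interpolation over $H=\R e$ gives a graph of slope $1/\varepsilon$.
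\end{proof}

\begin{lemma}\label{lem-cheap}
There are constants $C,c,q>0$, independent of $N$, $T$ and $\mu_0$, such that the following holds.
\begin{itemize}
\item[(i)] If $b>\bp$, then $\V(0,T,\mu_0)\le CN^qM(\mu_0)$ for all $N$-particle data with $\diam\supp\mu_0\le cN^{-q}$.
\item[(ii)] If $b>\bmf$, then $\V(0,T,\mu_0)\le CM(\mu_0)$ for all data with $\diam\supp\mu_0\le c$.
\end{itemize}
For a linear interaction, the conditions on the diameter are not needed.
\end{lemma}

\begin{proof}
Let the interaction be linear. We use Lemma \ref{lem-stab} with $\beta=b$ and $\eta=0$. In case (i) we take $j=1$ and $\ell=CN^2$ from Lemma \ref{lem-graph}. In case (ii) we take $j=k$ and $\ell=1$. By \eqref{equiv} we may choose $\gamma<0$. The cost of the resulting control is at most $C_U(1+b^2)\int_0^\infty M(\mu(t))dt$, and \eqref{decay} gives the claim.

In general, choose $\eta>0$ so small that $\beta=b-\eta$ exceeds both $\eta$ and the relevant critical bound. Choose $r>0$ with $\|DR\|\le\eta$ on $B_r$. Lemma \ref{lem-stab} applies with some $\gamma<0$ to the interaction $Ax+R({\rm pr}_r\,x)$. By \eqref{decay} and the condition on $\mu_0$, the diameter of the support never exceeds $r$, provided that $c$ is small and $q$ is large. Hence the same pair $(\mu,u)$ solves \eqref{meq} with the original $P$, and its cost is bounded as before.
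\end{proof}

Two features of these controls are worth recording.
\begin{itemize}
\item For $j=k$ no flattening is needed. For a linear interaction and $b>\bmf$, a single periodic feedback $u=K(t)x$ stabilizes all initial data.
\item The particle number enters only through the flattening time $t_1=O(1+\log N)$. The rate $\gamma$ does not depend on $N$.
\end{itemize}

\section{Exponential turnpike property}\label{S4}

We first recall how the cheap control property leads to \eqref{ETP}. We then prove lower estimates that hold for every admissible control, and combine the two.

\subsection{Estimate from above}

The next lemma is a version of the arguments in \cite{EGPZ,HZ}. We include the proof in order to track the constants.

\begin{lemma}\label{lem-iter}
Let $(\mu,u)$ be optimal on $[0,T]$ and let $C_0\ge1$. If
\begin{equation}\label{cheap}
\V(t,T,\mu(t))\le C_DC_0\,M(\mu(t))
\end{equation}
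holds at $t=0$, then $M(\mu(t))\le(1+C_*C_0)M(\mu_0)$ on $[0,T]$. If it holds for all $t\in[0,T]$, then \eqref{ETP} holds with $\alpha=1/C_0$ and $C_2=(1+e+eC_*)C_0$.
\end{lemma}

\begin{proof}
Put $I(t)=\int_t^T\int(|x|^2+|u|^2)d\mu\,ds$. Condition \eqref{cheap} gives $I(t)\le C_0M(\mu(t))$, and \eqref{energy} gives
\begin{equation}\label{st}
M(\mu(t))\le M(\mu(s))+C_*I(s),\qquad s\le t.
\end{equation}
The case $s=0$ is the first claim. Under the second hypothesis, $I'\le-M(\mu(t))\le-I/C_0$, so that $I(t)\le C_0e^{-t/C_0}M(\mu_0)$. For $t\ge1$ we average \eqref{st} over $s\in[t-1,t]$ and obtain $M(\mu(t))\le(1+C_*)I(t-1)$. For $t\le1$ we use the first claim.
\end{proof}

\subsection{Estimate from below}

In this subsection, $X_t$ is the flow of
\begin{equation}\label{flow}
x'=Ax+v(t,x),\qquad \|v(t,\cdot)\|_{Lip}\le b,
\end{equation}
where $v$ is any Carath\'eodory field with $v(\cdot,0)$ locally bounded. For a linear interaction, the characteristics of \eqref{meq} have this form with $v=u-A\int x\,d\mu$.

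Let $Q(z)=|z_+|^2-|z_-|^2$, and let $A_+$ be the restriction of $A$ to $E_+$. If $z(t)$ is the difference of two solutions of \eqref{flow}, then
\begin{equation}\label{cone}
\begin{aligned}
\frac12\frac d{dt}Q(z)&\ge Az_+\cdot z_+-Az_-\cdot z_--b|z|^2\\
&\ge (A_+-a_k)z_+\cdot z_++(a_k-b)Q(z).
\end{aligned}
\end{equation}
The second inequality uses $a_{k+1}+b\le a_k-b$. For $\theta\ge a_k$, $\sigma>0$ and a probability measure $\nu$, we set
$$F(\theta)=\sum_{i=1}^k\max\{\theta-a_i,0\},\qquad
\mathcal D(\nu,\sigma)=\sup_{y\in\R^d}\int e^{-|x-y|^2/(2\sigma^2)}d\nu(x).$$
The following estimate is proved in Appendix \ref{SA}. It applies to atomic and to diffuse measures alike.

\begin{lemma}\label{lem-key}
Let $\nu$ be a probability measure with compact support in a translate of $E_+$. For all $\theta\ge a_k$, $\sigma>0$ and $t\ge0$,
$$\int|X_t|^2d\nu\ge2\sigma^2e^{2(\theta-b)t}\big(-\log\mathcal D(\nu,\sigma)-tF(\theta)\big).$$
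\end{lemma}

\begin{lemma}\label{lem-low}
The following estimates hold for $t\ge0$, with positive constants independent of $v$.
\begin{itemize}
\item[(i)] If $x-y\in E_+$, then $|X_t(x)-X_t(y)|\ge e^{(\lambda_1-b)t}|x-y|$.
\item[(ii)] Let $\nu$ be as in Lemma \ref{lem-key} and let $1\le j\le k$. If every ball of radius $r$ has $\nu$-measure at most $\Lambda r^j$, for all $r>0$, then $\int|X_t|^2d\nu\ge c(j,\Lambda)\,e^{2(\lambda_j-b)t}$.
\item[(iii)] If $\nu$ is a measure on $B_r$ with mass at least $1/2$ and Lebesgue density at most $\Lambda$, then $\int|X_t|^2d\nu\ge c(d,r,\Lambda)\,e^{2(\lambda_k-b)t}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{cone}, since $A_+\ge a_k=\lambda_1$ and $Q(z)\le|z|^2$, with equality at $t=0$.

For (ii), the layer cake formula gives $\mathcal D(\nu,\sigma)\le c_j\Lambda\sigma^j$ with $c_j=\int_0^\infty r^{j+1}e^{-r^2/2}dr$. Take $\theta=a_{k-j+1}$, so that $F(\theta)=j(\theta-\lambda_j)$. For given $t$, choose $\sigma$ with $c_j\Lambda\sigma^j=e^{-1-tF(\theta)}$. Lemma \ref{lem-key} yields
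$$\int|X_t|^2d\nu\ge2\sigma^2e^{2(\theta-b)t}=2(ec_j\Lambda)^{-2/j}e^{2(\lambda_j-b)t}.$$

If $k=d$, part (iii) follows from (ii) after normalizing $\nu$. Otherwise, let $\omega$ be the volume of $B_r\cap E_-$ in $E_-$, and disintegrate $\nu$ with respect to $x_-$. The slices on which the marginal density is at least $1/(4\omega)$ carry mass at least $1/4$. Their conditional measures have $k$-dimensional density at most $4\omega\Lambda$. We apply (ii) with $j=k$ to each of them and integrate.
\end{proof}

\subsection{Linear interactions}

We can now decide the turnpike property for the particle system.

\begin{theorem}\label{thm-part}
Suppose that Assumption \ref{ass} holds with $P(x)=Ax$, and let $N\ge2$. The class of $N$-particle data has the exponential turnpike property if and only if $b>\bp$. In that case one can take $C_2\le CN^q$ and $\alpha\ge N^{-q}/C$. If $\bp<b<\bmf$, then every constant $C_2$ for which \eqref{ETP} holds on this class satisfies
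$$C_2\ge cN^p,\qquad p=\frac{2(\lambda_k-b)}{k(a_1-\lambda_k)}>0 .$$
Here $C,c,q>0$ do not depend on $N$.
\end{theorem}

\begin{proof}
The class is invariant under \eqref{meq}. For $b>\bp$, the property and the upper bounds therefore follow from Lemmas \ref{lem-cheap} and \ref{lem-iter}. If $b\le\bp$, then $\lambda_1\ge b$. Take a datum with $0\neq x_1(0)-x_2(0)\in E_+$. Lemma \ref{lem-low}(i) gives $M(\mu(t))\ge|x_1(0)-x_2(0)|^2/(2N)$ for every control and every $t$, so \eqref{ETP} fails.

Let $\bp<b<\bmf$. Then $a_k<b<\lambda_k$, and hence $\lambda_k<a_1$. Put $n=\lceil N^{1/k}\rceil$ and place the particles at distinct points of $\{1/n,2/n,\dots,1\}^k\subset E_+$. Then $M(\mu_0)\le k$. Since $\sum_{m\in\mathbb Z}e^{-(m-y)^2/2}\le1+\sqrt{2\pi}<4$, we have $\mathcal D(\mu_0,1/n)\le4^k/N$. For $N>4^ke$ we apply Lemma \ref{lem-key} with
$$\sigma=\frac1n,\qquad\theta=a_1,\qquad F(\theta)=k(a_1-\lambda_k),\qquad t=\frac{\log(N/4^k)-1}{F(\theta)} .$$
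For every control this gives $M(\mu(t))\ge2n^{-2}e^{2(a_1-b)t}\ge cN^p$. The remaining values of $N$ are covered by $C_2\ge1$.
\end{proof}

For diffuse data, the critical bound depends on the dimension.

\begin{theorem}\label{thm-dim}
Suppose that Assumption \ref{ass} holds with $P(x)=Ax$, and let $1\le j\le k(b)$. Let $\mu_0$ be absolutely continuous with respect to the $j$-dimensional Hausdorff measure on a $j$-graph. For $j=k(b)$, we also allow any $\mu_0$ with a Lebesgue density on $\R^d$. Then
$$\lim_{T\to\infty}\frac1{2T}\log\V(0,T,\mu_0)=\max\{\lambda_j(b)-b,\,0\},$$
and $\sup_T\V(0,T,\mu_0)<\infty$ if and only if $b>\lambda_j(b)$.
\end{theorem}

\begin{proof}
Restrict $\mu_0$ to a set of mass at least $1/2$ on which its density is bounded. The Hausdorff measure of the part of a $j$-graph in a ball of radius $r$ is at most $Cr^j$. Thus Lemma \ref{lem-low}(ii), after normalization, or Lemma \ref{lem-low}(iii) gives $M(\mu(t))\ge ce^{2(\lambda_j-b)t}$ for every control. On the other hand, Lemma \ref{lem-stab} applies with $\beta=b$, $\eta=0$ and any $\gamma>\max\{\lambda_j,0\}-b$. Hence
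$$c\,C_D\int_0^Te^{2(\lambda_j-b)t}dt\le\V(0,T,\mu_0)\le C(\gamma,\mu_0)\int_0^Te^{2\gamma t}dt,$$
and both claims follow.
\end{proof}

\begin{theorem}\label{thm-mf}
Suppose that Assumption \ref{ass} holds with $P(x)=Ax$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $b>\bmf$.
\item[(b)] The class of all compactly supported data has the exponential turnpike property.
\item[(c)] The particle systems have the exponential turnpike property with constants independent of $N$.
\item[(d)] $\sup_T\V(0,T,\mu_0)<\infty$ for at least one $\mu_0$ with a Lebesgue density.
\end{itemize}
\end{theorem}

\begin{proof}
Lemmas \ref{lem-cheap} and \ref{lem-iter} show that (a) implies (b), and (b) contains (c). By Theorem \ref{thm-dim} and \eqref{equiv}, (d) implies (a).

Assume (c). Fix $T$ and any $\mu_0$, and take $N$-particle data $\mu_0^N$ that converge to $\mu_0$ in $\mathcal W_2$. Let $(\mu^N,u_N)$ be optimal for $\mu_0^N$, and let $\tilde\mu^N$ be the solution with control $u_N$ and datum $\mu_0$. By \eqref{stab}, $\mathcal W_2(\mu^N(t),\tilde\mu^N(t))\to0$ uniformly on $[0,T]$. The maps $x\mapsto(x,u_N(t,x))$ are uniformly Lipschitz, so their $L^2$ norms with respect to the two measures differ by $o(1)$. Therefore
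$$\V(0,T,\mu_0)\le C_U\limsup_{N\to\infty}\int_0^T\!\!\int(|x|^2+|u_N|^2)\,d\mu^Ndt\le C_UC_2\Big(1+\frac1\alpha\Big)M(\mu_0).$$
This proves (d).
\end{proof}

\begin{remark}\label{rem-ex}
Let $P(x)=Ax$ with $A={\rm diag}(3,2,1)$. Then $E_+=\R^3$ for $b>1/2$. Each class of $N$-particle data with $N\geq2$ has the exponential turnpike property exactly for $b>1$. A density on a two-dimensional Lipschitz graph has bounded optimal cost exactly for $b>3/2$, and a density on $\R^3$ exactly for $b>2$. The comparison feedback of \cite{HZ} has a Lipschitz constant larger than $3$. In particular, the estimates of \cite{HZ} do require a lower bound on $b$.
\end{remark}

\subsection{Nonlinear interactions}

Near the static state, the critical bounds of a general interaction are those of its linearization. The obstruction for densities needs no smallness of the data.

\begin{theorem}\label{thm-nl}
Suppose that Assumption \ref{ass} holds, and define $\bp,\bmf$ by \eqref{crit} with $A=DP(0)$.
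\begin{itemize}
\item[(i)] Let $N\ge2$. If $b>\bp$, there is $\delta_N>0$ such that the class of $N$-particle data with $M(\mu_0)\le\delta_N$ has the exponential turnpike property. If $b<\bp$, there is no such $\delta_N$.
\item[(ii)] If $b>\bmf$, there are $C,r_0>0$ such that $\V(0,T,\mu_0)\le CM(\mu_0)$ for all $T$ and all $\mu_0$ supported in $B_{r_0}$. If $b<\bmf$, then $\V(0,T,\mu_0)\to\infty$ as $T\to\infty$ for every $\mu_0$ with a Lebesgue density.
\end{itemize}
\end{theorem}

\begin{proof}
The first half of (ii) is Lemma \ref{lem-cheap}(ii). Let $b>\bp$. An $N$-particle measure $\mu$ satisfies $\diam\supp\mu\le2(NM(\mu))^{1/2}$. By Lemma \ref{lem-cheap}(i), there are $C_0\geq1$ and $\delta_N'>0$, depending on $N$, such that \eqref{cheap} holds whenever $M(\mu(t))\le\delta'_N$. Put $\delta_N=\delta_N'/(1+C_*C_0)$. If $M(\mu_0)\le\delta_N$, the first part of Lemma \ref{lem-iter} gives $M(\mu(t))\le\delta_N'$ for all $t$, and the second part gives \eqref{ETP}.

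For the negative statements, choose $\eta>0$ such that $b'=b+2\eta$ is still below the relevant critical bound. Choose $r>0$ with $\|DR\|\le\eta$ on $B_{2r}$, and put $\varepsilon=\min\{1/4,\eta/(2C_P)\}$. As long as a characteristic stays in $B_r$, it solves $x'=Ax+v$ with
$$v(t,x)=u(t,x)-A\!\int\! y\,d\mu(t,y)+(R*\mu)(t,{\rm pr}_r\,x).$$
Since $R$ is $2C_P$-Lipschitz on $\R^d$, we have
\begin{equation}\label{loc}
\|v(t,\cdot)\|_{Lip}\le b+\eta+2C_P\varepsilon\le b'\qquad\text{whenever }\mu(t,\R^d\setminus B_r)\le\varepsilon .
\end{equation}
From now on, $E_+$, $k$, $\lambda_j$ and Lemma \ref{lem-low} are taken with $b'$ in place of $b$.

Let $b<\bp$, so that $\lambda_1\ge b'$, and suppose that $\delta_N$ exists. Choose a datum in the class with $0\ne x_1(0)-x_2(0)\in E_+$ and $NC_2M(\mu_0)\le r^2$. By \eqref{ETP}, all optimally controlled particles stay in $B_r$. Lemma \ref{lem-low}(i) gives $|x_1(T)-x_2(T)|\ge|x_1(0)-x_2(0)|$, which contradicts \eqref{ETP} for large $T$.

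Finally let $b<\bmf$, so that $\lambda_k\ge b'$, and let $\mu_0$ have a density. Put $\delta=\varepsilon r^2/(2+4C_P^2)$. We claim that for each $s\ge0$ there is $s'\ge s+1$ such that every control in $\mathcal F$ satisfies
$$I(s,s'):=\int_s^{s'}\!\!\int(|x|^2+|u|^2)\,d\mu\,dt\ge\delta .$$
Applying the claim to consecutive intervals gives $\V(0,T,\mu_0)\to\infty$.

Suppose that $s'\ge s+1$ and $I(s,s')<\delta$, and let $X_t$ be the flow of $P*\mu+u$. Using $\int|P*\mu|^2d\mu\le2C_P^2M(\mu)$, we find
$$\int\sup_{s\le t\le s'}|X_t|^2d\mu_0\le\int\!\!\int_s^{s'}\big(2|X_t|^2+|\partial_tX_t|^2\big)dt\,d\mu_0\le(2+4C_P^2)I(s,s')<\varepsilon r^2 .$$
Hence the characteristics that are outside $B_r$ at some time in $[s,s']$ have mass at most $\varepsilon$, and \eqref{loc} applies on $[s,s']$.

Fix $\Lambda$ such that the set where the density of $\mu_0$ is at most $\Lambda$ has mass at least $3/4$. Remove from it the characteristics just described, and push the remaining measure forward by $X_s$. The result is a measure on $B_r$ with mass at least $1/2$ and density at most $\Lambda e^{d(C_P+b)s}$. Lemma \ref{lem-low}(iii), started at time $s$, gives $M(\mu(t))\ge c_s$ on $[s,s']$. The constant $c_s>0$ depends neither on $s'$ nor on the control. It follows that $s'-s<\delta/c_s$. Thus the claim holds with $s'=s+1+\delta/c_s$.
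\end{proof}

\begin{remark}
The Gaussian repulsion $P(x)=Ax\,e^{-Ax\cdot x/2}$, with $A$ as in Remark \ref{rem-ex}, has $\bp=1$ and $\bmf=2$. If $R$ is $\eta$-Lipschitz on all of $\R^d$ and $b>\eta+\max\{\bp,\eta\}$, then Lemmas \ref{lem-stab}, \ref{lem-graph} and \ref{lem-iter} give the exponential turnpike property for all $N$-particle data. Hence the global separation between particles and densities persists under small nonlinear perturbations.
\end{remark}

\begin{remark}
For nonlinear $P$, we do not decide the cases $b=\bp$ and $b=\bmf$, and Theorem \ref{thm-nl}(ii) gives only the integral turnpike property. We do not claim that the exponents $p$ and $q$ in Theorem \ref{thm-part} are optimal.
\end{remark}

\appendix
\section{Proof of Lemma \ref{lem-key}}\label{SA}

We rescale the flow by setting $Z_t=X_t/(\sigma e^{(\theta-b)t})$. For a probability measure $\rho$ on $\supp\nu$, let $\Sigma(t,\rho)$ be the covariance matrix of $Z_t$ under $\rho$. Let $J$ be the diagonal matrix with $Q(z)=Jz\cdot z$, and let $\KL(\rho|\nu)$ be the relative entropy. Define
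$$G(t,\rho)=-\KL(\rho|\nu)-\frac12\tr\big(J\Sigma(t,\rho)\big),\qquad G^*(t)=\max_\rho G(t,\rho).$$
The maximum is attained, because $G(t,\cdot)$ is weakly upper semicontinuous and $\supp\nu$ is compact. The matrix $\Sigma(t,\rho)$ is locally Lipschitz in $t$, uniformly in $\rho$, so $G^*$ is locally Lipschitz. We will show that $G^*$ grows at most at the rate $F(\theta)$. The first step is a bound for the covariance of a maximizer.

\begin{lemma}\label{lem-A}
Let $\rho$ maximize $G(t,\cdot)$, let $\Sigma=\Sigma(t,\rho)$, and let $\Sigma_+$ be its upper left $k\times k$ block. There is a symmetric $k\times k$ matrix $S$ with
$$0\le S\le\Id,\qquad S\le\Sigma_+,\qquad\tr(J\Sigma)\le\tr S .$$
\end{lemma}

\begin{proof}
Fix $\xi\in\R^d$. Put $f=\xi\cdot(Z_t-\int Z_t\,d\rho)$ and $\rho_\pm=(1\pm\varepsilon f)\rho$. These are probability measures for small $\varepsilon$, and the mean of $Z_t$ under $\rho_\pm$ is shifted by $\pm\varepsilon\Sigma\xi$. Since $\KL(\rho|\nu)<\infty$ and $\int f^2d\rho=\Sigma\xi\cdot\xi$, we obtain
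$$\frac{G(t,\rho_+)+G(t,\rho_-)}2=G(t,\rho)+\frac{\varepsilon^2}2\big(Q(\Sigma\xi)-\Sigma\xi\cdot\xi\big)+O(\varepsilon^4).$$
Maximality gives $\Sigma J\Sigma\le\Sigma$. With $Y=\Sigma^{1/2}$, this says that $YJY\le\Id$ on the range of $Y$. As $YJY$ vanishes on the kernel of $Y$, the inequality holds on $\R^d$.

Let $Y_+$ consist of the first $k$ rows of $Y$ and $Y_-$ of the others, and put $U_\pm=Y_\pm^TY_\pm$, with $U_-=0$ if $k=d$. Then $YJY=U_+-U_-$, so that $U_+\le\Id+U_-$. Define
$$S=Y_+(\Id+U_-)^{-1}Y_+^T .$$
Clearly $0\le S\le Y_+Y_+^T=\Sigma_+$. The nonzero eigenvalues of $S$ are those of $(\Id+U_-)^{-1/2}U_+(\Id+U_-)^{-1/2}$, whence $S\le\Id$. Finally, $U_-(\Id+U_-)^{-1}$ is positive semidefinite, and therefore
$$\tr U_+-\tr S=\tr\big(U_+U_-(\Id+U_-)^{-1}\big)\le\tr\big((\Id+U_-)U_-(\Id+U_-)^{-1}\big)=\tr U_- .$$
Since $\tr(J\Sigma)=\tr U_+-\tr U_-$, this is the last assertion.
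\end{proof}

For $\zeta=Z_t(x)-Z_t(y)$, inequality \eqref{cone} becomes
$$\frac12\frac d{dt}Q(\zeta)\ge(A_+-a_k)\zeta_+\cdot\zeta_+-(\theta-a_k)Q(\zeta).$$
We integrate with respect to $\rho\otimes\rho$ and use $\iint\zeta\zeta^Td\rho\,d\rho=2\Sigma$. For every fixed $\rho$ of finite relative entropy and $0<h\leq t$, this gives
\begin{equation}\label{incr}
G(t,\rho)-G(t-h,\rho)\le\int_{t-h}^t\Theta(\Sigma(s,\rho))\,ds,
\end{equation}
where
$$\Theta(\Sigma)=(\theta-a_k)\tr(J\Sigma)-\tr\big((A_+-a_k)\Sigma_+\big).$$

Let $t>0$ be a point of differentiability of $G^*$, and let $\rho$ be a maximizer at time $t$. Then $G^*(t)-G^*(t-h)$ is at most the left-hand side of \eqref{incr}. The integrand in \eqref{incr} is continuous in $s$, so we may divide by $h$ and let $h\to0$. Using $\theta\ge a_k$, $A_+\ge a_k$ and Lemma \ref{lem-A}, we arrive at
$$\frac{d}{dt}G^*(t)\le\Theta(\Sigma(t,\rho))\le(\theta-a_k)\tr S-\tr\big((A_+-a_k)S\big)=\sum_{i=1}^k(\theta-a_i)S_{ii}\le F(\theta).$$
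Thus $G^*(t)\le G^*(0)+tF(\theta)$.

It remains to estimate both ends. Since $\nu$ is supported in a translate of $E_+$, Jensen's inequality with $y=\int x\,d\rho$ gives
$$G(0,\rho)=-\KL(\rho|\nu)-\int\frac{|x-y|^2}{2\sigma^2}d\rho\le\log\int e^{-|x-y|^2/(2\sigma^2)}d\nu\le\log\mathcal D(\nu,\sigma).$$
At time $t$, the choice $\rho=\nu$ gives $G^*(t)\ge-\frac12\int|Z_t|^2d\nu$. Altogether,
$$-\frac12\int|Z_t|^2d\nu\le\log\mathcal D(\nu,\sigma)+tF(\theta),$$
which is the assertion of Lemma \ref{lem-key}. \qed

\end{document}
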